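\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\def\P{{\mathbf P}}
\def\E{{\mathbf E}}
\def\I{{\mathbf 1}}
\def\eps{\varepsilon}
\def\tV{\widetilde V}

\begin{document}
\title{The bias of Viterbi processes\\ and an adjusted Viterbi alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Viterbi alignment is the standard estimate of the hidden path of a hidden Markov model (HMM). Lember and Koloydenko remarked that it tends to underestimate the transition probabilities of a slowly switching chain, and suggested that understanding this bias could lead to better alignments. We prove that in every positively correlated two-state HMM with additive Gaussian noise, the Viterbi process switches strictly less often than the hidden chain. For rare switching we compute the deficit, and show that the Viterbi error rate can be arbitrarily close to $1/2$ while the Bayes error rate tends to zero. We then give a remedy for any finite number of states: divide each switching probability by the squared Hellinger distance between the two emission distributions involved. For chains with comparable switching probabilities, the same algorithm then attains the Bayes error rate up to a constant factor, uniformly over all emission distributions and however rare the switches are. As switches become rare, its transition frequencies are asymptotically exact whenever any decoder has vanishing error.
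\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{C}{onsider} a stationary irreducible Markov chain $Y$ on $S=\{1,\ldots,K\}$, $K\ge2$, with transition probabilities $p_{ij}$ and stationary distribution $\pi$. Given $Y$, the observations $X_t$ are independent, and $X_t$ has distribution $P_{Y_t}$. The \emph{emission distributions} $P_i$ live on an arbitrary measurable space and have densities $f_i$ with respect to a measure $\lambda$. We assume throughout that they are pairwise distinct. A \emph{Viterbi alignment} $V^n$ is a maximizer over $v\in S^n$ of
\begin{equation}\label{eq:lik}
\pi_{v_1}\prod_{t=2}^np_{v_{t-1}v_t}\prod_{t=1}^nf_{v_t}(X_t).
\end{equation}

Lember and Koloydenko \cite{LK} proved under broad conditions that these alignments extend to an infinite \emph{Viterbi process} $V$. Their purpose was to compare $V$ with $Y$. Their paper ends with the segmentation of DNA, where there are few states, often two, and switches are rare. They note that the predicted blocks are often too long, attribute this to a systematic underestimation of the transition probabilities, and suggest that knowing how $V$ differs from $Y$ might produce better alignments. An existence theorem gives neither the sign nor the size of the bias, and does not say how to correct it. These are the questions treated here.

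The correction has a simple motivation. Let
\[
h_{ij}=1-\int\sqrt{f_if_j}\,d\lambda
\]
be the squared Hellinger distance. The data locate a switch from $i$ to $j$ only to within about $1/h_{ij}$ steps. The posterior probability of the switch is a sum over all these positions, whereas \eqref{eq:lik} credits it with just one. This suggests replacing $p_{ij}$ by $p_{ij}/h_{ij}$. Our main result, Theorem \ref{th:adj}, shows that this replacement works without any regularity or moment condition on the emissions, even when the $h_{ij}$ have very different orders of magnitude.

\subsection{Earlier work and what is new here}
The existence theory is developed in \cite{LK,LS}, and the convergence of the risks of the Viterbi alignment in \cite{KL}. Adjusted Viterbi training \cite{AVT} corrects parameter estimates computed from the alignment, rather than the alignment itself. Decoders that interpolate between Viterbi and pointwise posterior decoding are studied in \cite{Bridge}. Allahverdyan and Galstyan \cite{AG} compute the correlation of neighboring Viterbi states for a symmetric binary chain observed through a binary symmetric channel. To our knowledge, no general inequality between the switching rates of $V$ and $Y$ was known.

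The Bayes error rate has been studied in several regimes. Gassiat, Kaddouri and Naulet \cite{GKN} determine its order for arbitrary emissions and a fixed transition matrix. Filtering and smoothing with fixed emissions and rare switches are treated in \cite{KZ,SAD}. Kaddouri and Ndaoud \cite{KN} study optimal recovery, including adaptation to unknown parameters, in the slowly mixing symmetric two-state Gaussian model. We assume that the model is known. We allow any $K$, let the transitions and the emissions degenerate together, and control the transition frequencies as well as the error rate. Tuning the switching penalty is common practice, and penalties that account for the location of change points appear in Gaussian change-point analysis \cite{ZS,VFLR}. What is new is an explicit rule with a guarantee for all emission distributions.

The proofs borrow several ideas. Error events and lower bounds by side information are classical in sequence detection \cite{Forney}. The two-state alignment follows the large extrema of a random walk, as in \cite{NP,FLM}. Lemma \ref{lem:rearr} was suggested by Pitman's path transformation \cite{Pitman} and uses two-point rearrangement \cite{BT}.

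\subsection{Plan of the paper}
In \S\ref{sec:con} we introduce error intervals and the adjusted alignment. The results are stated in \S\ref{sec:res}, together with counterexamples that mark their limits. They are proved in \S\ref{sec:proof} and discussed in \S\ref{sec:end}.

\section{Construction}\label{sec:con}
\subsection{Rates and error intervals}
A \emph{decoder} $W$ produces, for each $n$, a path $W^n\in S^n$ from $X_{1:n}$. Ties in any maximization may be broken by any measurable rule. A path $v$ \emph{switches} on the edge $(t,t+1)$ if $v_t\ne v_{t+1}$, and its \emph{blocks} are its maximal constant stretches. Let $N(v)$ count its switches, and $N_{ij}(v)$ those from $i$ to $j$. The \emph{switching rate} and the \emph{error rate} of $W$ are
\[
r(W)=\limsup_n\frac{\E N(W^n)}{n},\qquad
R(W)=\limsup_n\frac1n\sum_{t=1}^n\P(W^n_t\ne Y_t).
\]
We write $r(Y)=\sum_i\pi_i(1-p_{ii})$, and $R^*=\inf_WR(W)$ for the \emph{Bayes error rate}. None of these definitions requires an infinite alignment to exist.

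\begin{definition}
An \emph{error interval} is a maximal interval $[s,t]$ on which $W^n$ and $Y$ differ. It is \emph{interior} if $1<s\le t<n$. Its switches are those of $W^n$ together with those of $Y$ on the edges $(s-1,s),\ldots,(t,t+1)$.
\end{definition}

An interior error interval has at least one switch on each of its two end edges.

\subsection{Two states}
When $K=2$ we call the states $+1$ and $-1$ and put $p=p_{+-}$, $q=p_{-+}$. We assume $p+q<1$ and, without loss of generality, $p\le q$. Then $\pi_+=q/(p+q)$ and $r(Y)=2pq/(p+q)$.

Exactly one of the two paths switches at each end of an interior error interval, and inside it they switch together. Call the interval \emph{spurious} if $W^n$ switches at both ends, and \emph{missed} if $Y$ does. Then
\begin{equation}\label{eq:count}
\bigl|N(W^n)-N(Y_{1:n})-2(\#\text{spurious}-\#\text{missed})\bigr|\le2 .
\end{equation}
Define
\[
\Gamma=\tfrac12\log\frac{(1-p)(1-q)}{pq}>0,\qquad
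\theta=\tfrac12\log\frac{1-p}{1-q}\ge0,\qquad
\eta_t=\theta+\tfrac12\log\frac{f_+(X_t)}{f_-(X_t)},
\]
and $\phi_y=\sqrt{\pi_yp_{yy}}$. Then $\phi_+\ge\phi_-$ and
\begin{equation}\label{eq:phi}
p_{yy'}=p_{yy}\,e^{-\Gamma\I\{y\ne y'\}}\phi_{y'}/\phi_y,\qquad
p_{yy}=\sqrt{(1-p)(1-q)}\,e^{y\theta}.
\end{equation}
We use $\eta$ only when $P_+$ and $P_-$ are mutually absolutely continuous. By \eqref{eq:phi}, once $v_1$ and $v_n$ are fixed, maximizing \eqref{eq:lik} amounts to maximizing the \emph{score} $\sum_tv_t\eta_t-\Gamma N(v)$. Reversing the signs of $v=V^n$ on $[s,t]$, where $1<s\le t<n$, cannot increase the score. Hence
\begin{equation}\label{eq:flip}
\sum_{u=s}^tv_u\eta_u\ge(\nu-1)\Gamma,
\end{equation}
where $\nu\in\{0,1,2\}$ is the number of end edges of $[s,t]$ on which $v$ switches.

\subsection{The adjusted alignment}
We return to general $K$.

\begin{definition}
Put $w_{ii}=1$ and $w_{ij}=p_{ij}/h_{ij}$ for $i\ne j$. An \emph{adjusted alignment} $\tV^n$ is a maximizer of the \emph{adjusted likelihood}
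\[
\pi_{v_1}\prod_{t=2}^nw_{v_{t-1}v_t}\prod_{t=1}^nf_{v_t}(X_t).
\]
\end{definition}

The matrix $(w_{ij})$ is not stochastic, but the Viterbi algorithm computes $\tV^n$ without modification. We shall use the two parameters
\[
\eps=\max_i(1-p_{ii}),\qquad h=\min_{i\ne j}h_{ij}.
\]

\section{Bias and adjustment}\label{sec:res}
\subsection{Main results}
We begin with the sign and the size of the bias.

\begin{theorem}\label{th:bias}
Let $K=2$ and $p+q<1$.
\begin{itemize}
\item[(a)] If $P_+$ and $P_-$ are Gaussian with a common nonsingular covariance matrix, then $r(V)<r(Y)$.
\item[(b)] For arbitrary emission distributions,
\[
\frac{r(V)}{r(Y)}\le1+\frac{p}{1-q}+\frac{q}{1-p}.
\]
\item[(c)] Fix emission distributions whose Kullback--Leibler divergences $D_\pm=D(P_\pm\|P_\mp)$ are finite. As $p,q\to0$ with $p/q$ fixed,
\[
\frac{r(V)}{r(Y)}=1-(1+o(1))\Bigl(\frac p{D_+}+\frac q{D_-}\Bigr)\log\frac1{pq}.
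\]
\end{itemize}
\end{theorem}

Part (a) holds at every noise level. Part (c) covers finite alphabets with positive emission probabilities, and so confirms the remark in \cite{LK} in its original setting. When the signal is also weak, the bias becomes a first-order effect.

\begin{theorem}\label{th:weak}
Let $K=2$, $p=q$ and $P_\pm=N(\pm a,1)$. If $p\to0$ and $a^{-2}p\log(1/p)\to\tau\in(0,\infty)$, then
\[
\frac{r(V)}{r(Y)}\to\frac1{(1+\tau)^2},\qquad R(V)\to\frac{\tau^2}{2(1+\tau)^2}.
\]
\end{theorem}

For large $\tau$ the Viterbi alignment is thus hardly better than a coin toss. In this regime $h=1-e^{-a^2/2}$, so $\eps/h=O(1/\log(1/p))$. By the next theorem, the adjusted alignment has vanishing error rate and asymptotically the correct switching rate for the same models.

\begin{theorem}\label{th:adj}
For every $K$ there is a constant $C$ such that the following hold for every $K$-state HMM with $\eps\le1/2$.
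\begin{itemize}
\item[(a)] $R(\tV)\le C\eps/h$.
\item[(b)] Let $i\ne j$ satisfy $h_{ij}=h$, and suppose that $\kappa=\eps/(\pi_ip_{ij}+\pi_jp_{ji})$ is finite. Then
\[
R(\tV)\le C\kappa R^*,\qquad R^*\ge\frac{(1-h)^2\eps}{C\kappa(h+\eps)}.
\]
\item[(c)] If $\eps\le h/C$, then for all $i\ne j$,
\begin{align}
\limsup_n\frac1n\sum_{t=1}^n\P(Y_t=i,\ \tV^n_t=j)&\le C\sqrt{\pi_i\pi_j}\,\frac{\eps}{h_{ij}},\label{eq:confusion}\\
\limsup_n\frac1n\,\E\bigl|N_{ij}(\tV^n)-N_{ij}(Y_{1:n})\bigr|&\le C\eps\sqrt{\eps/h}.\label{eq:trans}
\end{align}
\end{itemize}
\end{theorem}

Zeros in the transition matrix and unequal supports of the emissions are allowed. To interpret the theorem, suppose that all off-diagonal $p_{ij}$ are within a fixed factor $b$ of each other. Stationarity gives $\pi_i\ge1/(Kb)$, so $\kappa\le K^2b^2$. The adjusted alignment is then within a factor of optimal that depends on $K$ and $b$ only. Along a sequence of such models with $\eps\to0$, some decoder has vanishing error if and only if $\eps/h\to0$. In that case \eqref{eq:trans} shows that $\tV$ reproduces every transition frequency $\pi_ip_{ij}$ with vanishing \emph{relative} error. Theorem \ref{th:weak} shows that $V$ has neither property.

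\subsection{Counterexamples}
Theorem \ref{th:bias}(a) extends neither to all emissions nor to all $K$.

\begin{example}
Let $p=q<1/2$, and observe $Y$ through a binary symmetric channel with crossover probability $0<\zeta<p^2/(p^2+(1-p)^2)$. This is the low-noise regime of \cite{AG}. Here $|\eta_t|>\Gamma$, so \eqref{eq:flip} gives $V^n_t=X_t$ for $1<t<n$. Therefore
\[
r(V)=p+2\zeta(1-\zeta)(1-2p)>r(Y).
\]
As $\zeta$ approaches its upper limit, the ratio tends to $1+2p+O(p^2)$. Thus Theorem \ref{th:bias}(b) is sharp to first order when $p=q$.
\end{example}

\begin{example}
Take unit-variance Gaussian emissions and the transition matrix
\[
\begin{pmatrix}0.99-\zeta&0.01&\zeta&0\\0.01&0.99&0&0\\0&0&0&1\\0.001&0&0.999&0\end{pmatrix}.
\]
As $\zeta\downarrow0$, $r(Y)\to0.01$. Choose the means so close that $\E\max_{i,j}\log(f_i/f_j)(X_1)<10^{-4}$. Each step without a switch lowers the log prior probability by more than $0.01$, while the path $3434\ldots$ loses less than $0.0006$ per step. Comparison with this path gives $r(V)>0.9$.
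\end{example}

\section{Proofs of the main results}\label{sec:proof}
\subsection{Proof of Theorem \ref{th:bias}(a)}
By \eqref{eq:count}, we must show that missed intervals are more frequent than spurious ones. We do so by rearranging the observations inside an error interval. The proof has five parts.

\subsubsection{The stationary alignment}\label{sec:stat}
Extend $(X,Y)$ to all times in $\mathbb Z$. Let $2a$ be the Mahalanobis distance between the two means, and put $c=\theta/a^2\ge0$. Given $Y_t=y$, we have $\eta_t\sim N(a^2(y+c),a^2)$. Ties have probability zero and will be ignored.

If $|\eta_t|>\Gamma$, then \eqref{eq:flip} forces $v_t=\operatorname{sign}\eta_t$. Such times, of both signs, occur infinitely often in both directions. Maximizing the score between consecutive ones defines a stationary ergodic process $V$, as in the piecewise construction of \cite{LK}. It agrees with $V^n$ between the first and the last such time in $[2,n-1]$. Let $I_s$ and $I_m$ be the probabilities that a spurious interval and a missed interval of $V$, respectively, start at time $1$. Then
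\begin{equation}\label{eq:IsIm}
r(V)-r(Y)=2(I_s-I_m).
\end{equation}

We call a nonempty finite real sequence
\begin{itemize}
\item \emph{neutral} if every sum of consecutive entries exceeds $-\Gamma$;
\item \emph{rising} if it is neutral and all its suffix sums are positive;
\item \emph{admissible} if it is rising, all its prefix sums are positive, and its total exceeds $\Gamma$;
\item a \emph{crossing} if its total exceeds $\Gamma$ and all its other prefix sums lie in $(0,\Gamma)$.
\end{itemize}
Prefixes and suffixes are nonempty and may be the whole sequence. Denote these four classes by $\mathcal N,\mathcal B,\mathcal A,\mathcal C$. Every crossing is admissible, and admissibility is preserved by reversal.

A block of sign $\sigma$ is called admissible if the sequence $\sigma\eta$ on it is. By \eqref{eq:flip}, all blocks of $V$ are admissible. Conversely, \emph{a path whose blocks are all finite and admissible equals $V$}. Indeed, splitting any interval at the switches of the path shows that \eqref{eq:flip} holds strictly, so every finite modification lowers the score.

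\subsubsection{The joint density}
By \eqref{eq:phi}, the product of $p_{yy}$ and the conditional density of $\eta_t$ given $Y_t=y$ equals $G(\eta)e^{(y+c)\eta}$. Here $G(\eta)$ is a multiple of $e^{-\eta^2/(2a^2)}$ that does not depend on $y$. Hence $(Y_{0:n+1},\eta_{1:n})$ has density
\begin{equation}\label{eq:dens}
\phi_{y_0}\phi_{y_{n+1}}e^{-\Gamma N(y)}\prod_{t=1}^nG(\eta_t)e^{(y_t+c)\eta_t}.
\end{equation}
For a class $\mathcal D$ of finite sequences and $u\in\mathbb R$, put
\[
\mathcal D[u]=\sum_{k\ge1}\int_{\mathcal D\cap\mathbb R^k}\prod_{t=1}^kG(z_t)e^{uz_t}\,dz\in[0,\infty].
\]

\subsubsection{Two rearrangements}
\begin{lemma}\label{lem:rearr}
If $\mathcal A[u]<\infty$, then $\mathcal B[u]\ge e^{-u\Gamma}\mathcal A[u]$ and $\mathcal N[u]>e^{-2u\Gamma}\mathcal A[u]$.
\end{lemma}

\begin{IEEEproof}
Cut an admissible sequence where its prefix sums first exceed $\Gamma$. This writes it as $(z',z'')$, where $z'$ is a crossing and $z''$ is rising or empty. Thus $\mathcal A[u]\le\mathcal C[u](1+\mathcal B[u])$.

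Let $\mathcal R$ consist of the sequences whose total is positive and whose other prefix sums lie in $(-\Gamma,0)$. Such a sequence, followed by a rising or empty one, is rising. The cut is determined by the first positive prefix sum, so $\mathcal B[u]\ge\mathcal R[u](1+\mathcal B[u])$. For the first inequality it remains to show that $\mathcal R[u]\ge e^{-u\Gamma}\mathcal C[u]$.

Fix a length $k$ and $d>0$. We compare the weights $\prod G(z_t)$ of sequences in $\mathcal R$ with total $d$ and of crossings with total $\Gamma+d$. For $k=1$ we have $G(d)\ge G(\Gamma+d)$. For $k\ge2$, define
\[
g_1=G,\qquad g_{j+1}(s)=\int_0^\Gamma g_j(s')G(s-s')\,ds'.
\]
The integrated weights of the two sets are $g_k(-d)$ and $g_k(\Gamma+d)$. Since $G$ is even,
\[
g_{j+1}(s)-g_{j+1}(\Gamma-s)=\int_0^{\Gamma/2}\bigl(g_j(s')-g_j(\Gamma-s')\bigr)\bigl(G(s-s')-G(\Gamma-s-s')\bigr)\,ds'.
\]
For $s,s'\le\Gamma/2$ we have $|s-s'|\le\Gamma-s-s'$. By induction, $g_j(s)\ge g_j(\Gamma-s)$ for all $s\le\Gamma/2$. Taking $s=-d$ proves the first inequality.

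For the second, let $s_1,\ldots,s_k$ be the prefix sums of $z'$, and let $s_0=0$. Let $\hat z$ have prefix sums
\[
-s_1,\ \ldots,\ -s_{k-1},\ s_k-2\Gamma,
\]
and map $(z',z'')$ to $(z'',\hat z)$. The sequence $\hat z$ is neutral. As $z''$ is rising or empty, the image is neutral too. Its total is smaller than that of $(z',z'')$ by $2\Gamma$.

The map is injective. Among the partial sums of the image, with the initial zero included and the last sum excluded, the maximum is attained exactly at the end of $z''$. For fixed lengths the map preserves Lebesgue measure, because
\[
\hat z_t=-z'_t\quad(t<k),\qquad \hat z_k=z'_k-2(\Gamma-s_{k-1}).
\]
Finally, $0<\Gamma-s_{k-1}<z'_k$ gives $|\hat z_k|<z'_k$, so the weight $\prod G$ strictly increases.
\end{IEEEproof}

\subsubsection{The contribution of a half-line}\label{sec:half}
Let $E_\sigma$ be the event that $(\sigma\eta_0,\sigma\eta_{-1},\ldots)$ begins with a crossing. Up to a null set, \emph{$E_\sigma$ occurs if and only if $(-\infty,0]$ can be tiled by admissible blocks of alternating signs, the last of which has sign $\sigma$.}

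The ``if'' part is clear. For the converse, construct piecewise the optimal path $v$ on $(-\infty,0]$ with $v_1=-\sigma$ prescribed. Suppose that $v_0=-\sigma$, and let $s$ be the start of the block containing $0$. If $[s,0]$ contains the crossing, then \eqref{eq:flip} fails on the crossing. Otherwise it fails on $[s,0]$, where $\nu=1$. So $v_0=\sigma$, and the blocks of $v$ form the tiling.

Put $L_\sigma=\phi_\sigma\P(E_\sigma\mid Y_0=\sigma)>0$ and $\ell_\sigma=L_\sigma e^{-\sigma c\Gamma/2}$. The chain is reversible, so right half-lines give the same quantities. We claim that
\begin{equation}\label{eq:ell}
\ell_+\ge\ell_-.
\end{equation}
For a crossing $z\in\mathbb R^k$ and $j\le k$, let $Z^\pm_j$ be the sum of $\exp(\sum_{t\le j}y_tz_t-\Gamma N(y))$ over the strings $y_{1:j+1}$ with $y_1=+1$ and $y_{j+1}=\pm1$. By \eqref{eq:phi},
\[
L_\sigma=\sum_k\int_{\mathcal C\cap\mathbb R^k}\bigl(\phi_\sigma Z_k^++\phi_{-\sigma}Z_k^-\bigr)\prod_{t=1}^kG(z_t)e^{\sigma cz_t}\,dz .
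\]
The numbers $\xi_j=\log(Z_j^+/Z_j^-)$ satisfy $\xi_1=\Gamma$ and $\xi_j=\Psi(\xi_{j-1}+2z_j)$, where
\[
\Psi(\xi)=\log\frac{e^\xi+e^{-\Gamma}}{1+e^{\xi-\Gamma}}\ge\min(\xi,0).
\]
All suffix sums of $z$ are positive, so iteration gives $\xi_k\ge0$. Together with $\phi_+\ge\phi_-$ and $\sum z_t>\Gamma$, this yields $L_+\ge e^{2c\Gamma}L_-$, and hence \eqref{eq:ell}.

\subsubsection{Spurious versus missed intervals}
Put $A_\sigma=e^{-(\sigma c-1)\Gamma}\mathcal A[\sigma c-1]$. Admissible totals exceed $\Gamma$, so $A_+\ge A_->0$.

A spurious interval consists of $m\ge1$ complete blocks of $V$, with alternating signs $\sigma_1,\ldots,\sigma_m$. On it $Y=-V$, and $Y$ switches $m-1$ times. Note that $\sum_j\sigma_j=(\sigma_1+\sigma_m)/2$. By \eqref{eq:dens}, the Markov property, and the characterizations in \S\ref{sec:stat} and \S\ref{sec:half},
\begin{align*}
I_s&=\sum_{m,\sigma_1}L_{-\sigma_1}L_{-\sigma_m}e^{-(m-1)\Gamma}\prod_{j=1}^m\mathcal A[\sigma_jc-1]\\
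&=\sum_{m,\sigma_1}\ell_{-\sigma_1}\ell_{-\sigma_m}e^{-(2m-1)\Gamma}\prod_{j=1}^mA_{\sigma_j}.
\end{align*}
In particular $A_\pm<\infty$.

To produce a missed interval, let $Y$ have complete blocks of signs $\sigma_1,\ldots,\sigma_m$, starting at time $1$. This takes $m+1$ switches. Require the two remaining half-lines to be tiled as in \S\ref{sec:half}, with adjacent blocks of signs $-\sigma_1$ and $-\sigma_m$. On the $j$th block of $Y$ consider the sequence $-\sigma_j\eta$.
\begin{itemize}
\item If $m=1$, require this sequence to be neutral. A neutral sequence between two admissible ones forms an admissible sequence.
\item If $m\ge2$, require the first sequence and the reversal of the last to be rising, and the others to be admissible. An admissible sequence followed by a rising one is admissible.
\end{itemize}
In either case, the path that equals $-Y$ on the interval and follows the tilings elsewhere has only admissible blocks. It is therefore $V$, and the interval is missed. These events are disjoint, and their probabilities are
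\[
L_{-\sigma_1}^2e^{-2\Gamma}\mathcal N[-\sigma_1c-1]
\]
for $m=1$, and
\[
L_{-\sigma_1}L_{-\sigma_m}e^{-(m+1)\Gamma}\,\mathcal B[-\sigma_1c-1]\,\mathcal B[-\sigma_mc-1]\prod_{1<j<m}\mathcal A[-\sigma_jc-1]
\]
for $m\ge2$. By Lemma \ref{lem:rearr}, each is at least $\ell_{-\sigma_1}\ell_{-\sigma_m}e^{-(2m-1)\Gamma}\prod_jA_{-\sigma_j}$, strictly so for $m=1$. When $I_s$ is subtracted, the terms with even $m$ cancel. By \eqref{eq:ell},
\[
I_m-I_s>\sum_{m\ \mathrm{odd}}e^{-(2m-1)\Gamma}(A_+A_-)^{(m-1)/2}(\ell_+^2-\ell_-^2)(A_+-A_-)\ge0 .
\]
In view of \eqref{eq:IsIm}, the proof is complete.

\subsection{Proof of Theorem \ref{th:bias}(b) and (c)}
\subsubsection{Spurious intervals}
Suppose that a spurious interval starts at $t+1$ and that $Y_t=\sigma$. The interval begins with a complete block $[t+1,t+k]$ of $V^n$, and $Y=\sigma$ on $[t,t+k]$. Deleting this block does not increase \eqref{eq:lik}, so
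\[
pq\prod_{u=t+1}^{t+k}f_{-\sigma}(X_u)\ge p_{\sigma\sigma}^{k+1}\prod_{u=t+1}^{t+k}f_\sigma(X_u).
\]
Let $H_k$ be the set of observation strings of length $k$ for which this inequality first holds at $k$. The probability in question is at most
\[
\sum_k\pi_\sigma p_{\sigma\sigma}^kP_\sigma^{\otimes k}(H_k)\le\frac{\pi_\sigma pq}{p_{\sigma\sigma}}\sum_kP_{-\sigma}^{\otimes k}(H_k)\le\frac{\pi_\sigma pq}{p_{\sigma\sigma}}.
\]
Summing over $\sigma$ and using \eqref{eq:count} proves (b).

\subsubsection{Missed intervals}
In the setting of (c), $\theta=O(q)$ and $2\Gamma\sim\log(1/(pq))$. Put $k_\sigma=2\Gamma/D_\sigma$. Given $Y_u=\sigma$, the mean of $\sigma\eta_u$ is $D_\sigma/2+O(q)$. We show that, away from the ends of $[1,n]$, a missed interval with $Y_{t+1}=\sigma$ starts at $t+1$ with probability
\begin{equation}\label{eq:missed}
(1+o(1))\,\pi_{-\sigma}\,pq\,k_\sigma .
\end{equation}
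Spurious intervals start with probability $O(pq)$, so (c) will follow from \eqref{eq:count}. Fix $\delta\in(0,1)$.

A missed interval begins with a complete block of $Y$, of some length $k$. On this block $\sum\sigma\eta_u\le\Gamma$ by \eqref{eq:flip}. The function $s\mapsto\int f_\sigma^{1-s/2}f_{-\sigma}^{s/2}\,d\lambda$ has right derivative $-D_\sigma/2$ at zero. Hence, for a small fixed $s>0$ and all small $q$, Markov's inequality bounds the conditional probability of $\sum\sigma\eta_u\le\Gamma$ by
\[
\min\bigl(1,\ e^{s(\Gamma-(1-\delta)kD_\sigma/2)}\bigr).
\]
The sum over $k$ is at most $k_\sigma/(1-\delta)+O(1)$, and each block has probability at most $\pi_{-\sigma}pq$. This gives the upper bound in \eqref{eq:missed}.

For the lower bound, take $k\le(1-\delta)k_\sigma$ and $T=\lceil q^{-1/2}\rceil$. With probability $(1-o(1))\pi_{-\sigma}pq$, the chain equals $\sigma$ on $[t+1,t+k]$ and $-\sigma$ on the two flanks of length $T$. Condition on this, and call the union of the three pieces the window. We have $\theta T\to0$ and $T/\Gamma\to\infty$. By the strong law, the following hold with probability $1-o(1)$, uniformly in $k$:
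\begin{itemize}
\item sums of $\sigma\eta$ over subintervals of the middle piece are below $(1-\delta/2)\Gamma$;
\item partial sums taken outwards along either flank are below $\delta\Gamma/4$;
\item the sum over either whole flank is below $-2\Gamma$.
\end{itemize}
Suppose that a $\sigma$-block of $V^n$ meets $[t,t+k+1]$, and intersect it with the window. If the intersection contains an end of the window, its sum is below $-\Gamma$. Otherwise it is a complete block with sum below $\Gamma$. Both contradict \eqref{eq:flip}. So $[t+1,t+k]$ is a missed interval. Summing over $k$ and letting $\delta\to0$ proves \eqref{eq:missed}.

\subsection{Proof of Theorem \ref{th:weak}}
\subsubsection{Passage to the limit}
Here $\eta_t=a^2Y_t+a\xi_t$, where the $\xi_t$ are i.i.d.\ standard normal. Multiply time by $p$ and the partial sums of $\eta$ by $p/a^2$. The threshold $\Gamma$ becomes $p\Gamma/a^2\to\tau$, and the noise has variance $p/a^2\to0$ per unit time. The chain converges in law to a stationary process $\bar Y$ on $\{\pm1\}$ that flips at rate one. Under a suitable coupling, the rescaled sums converge locally uniformly to $\bar S(u)=\int_0^u\bar Y$.

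Call a local maximum of $\bar S$ a \emph{$\tau$-maximum} if, in both time directions, $\bar S$ falls by $\tau$ before returning to its level. Define $\tau$-minima symmetrically. These points alternate. Almost surely the local extrema of $\bar S$ are locally finite, their heights are distinct, and no two heights differ by exactly $\tau$. Between consecutive $\tau$-extrema, $\bar S$ therefore moves by strictly more than $\tau$, and its largest countermove is strictly less than $\tau$.

For each $\tau$-maximum, take the maximizer of the rescaled walk between the two adjacent $\tau$-minima, and proceed symmetrically for minima. These points converge to the $\tau$-extrema. On any bounded range, the blocks between them are eventually admissible. By \S\ref{sec:stat} and \S\ref{sec:half}, all of these blocks except the two outermost are blocks of $V$. Thus the switches of $V$ converge to those of the process $\bar V$ that equals $+1$ from each $\tau$-minimum to the next $\tau$-maximum, and $-1$ elsewhere.

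The number of complete blocks of $V$ in $[1,1/p]$ is uniformly integrable. At most $2/\tau$ of them are longer than $\tau/(2p)$. For small $p$, each shorter one forces the walk $\sum a\xi_t$ to move by $\Gamma/3$. The probability of such a move in $[1,1/p]$ tends to zero, and the number of disjoint moves has a geometric tail by the strong Markov property. Consequently $r(V)/p$ converges to the intensity of $\tau$-extrema, and $\E V_0Y_0\to\E\bar V(0)\bar Y(0)$.

\subsubsection{Computation in the limit}
The process $\bar S+\bar Y/2$ is a martingale. By optional stopping, after a local maximum $\bar S$ falls by $\tau$ before returning with probability $1/(1+\tau)$. The two time directions from a flip are independent, so $\tau$-extrema have intensity $(1+\tau)^{-2}$.

Once $\bar S$ has risen by $\tau$ from a $\tau$-minimum, flips at its running maximum occur at rate one per unit of height. Each is a $\tau$-maximum with probability $1/(1+\tau)$. The further rise is therefore exponential with mean $1+\tau$. By the strong Markov property, the heights between consecutive $\tau$-extrema are i.i.d.\ with mean $1+2\tau$. The integral of $\bar V\bar Y$ between consecutive $\tau$-extrema equals this height. Hence $\E\bar V(0)\bar Y(0)=(1+2\tau)/(1+\tau)^2$. Since $R(V)=(1-\E V_0Y_0)/2$, the theorem follows.

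\subsection{Proof of Theorem \ref{th:adj}}
A union bound over paths would count each switch at all of its plausible positions, which undoes the adjustment. We use instead a maximal inequality that counts it once per $1/h_{ij}$ steps. The proof has seven parts. Throughout, $C$ denotes constants depending only on $K$.

\subsubsection{A maximal inequality}
For $\gamma\in(0,1]$ and nonnegative random variables $(Z_t)_{t\ge1}$, put
\[
\|Z\|_\gamma=\sup_{t\ge0}\ \E\max_{t<s\le t+\lceil1/\gamma\rceil}Z_s .
\]

\begin{lemma}\label{lem:max}
Let $(\mathcal F_t)$ be a filtration. Let $Q_t\ge0$ be $\mathcal F_t$-measurable and $U_t\ge0$ be $\mathcal F_{t-1}$-measurable, with
\begin{equation}\label{eq:Q}
\E[Q_t\mid\mathcal F_{t-1}]\le1-\gamma/2,\qquad
\E[(\sqrt{Q_t}-1)^2\mid\mathcal F_{t-1}]\le4\gamma .
\end{equation}
If $M_0=0$ and $0\le M_t\le Q_t\max(M_{t-1},U_t)$, then $\|M\|_\gamma\le C_0\|U\|_\gamma$ for an absolute constant $C_0\ge1$.
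\end{lemma}

\begin{IEEEproof}
We may assume equality in the recursion and $\|U\|_\gamma<\infty$. Then each $M_t$ is integrable. Cut time into consecutive windows $J_1,J_2,\ldots$ of length $d=\max(1,\lfloor1/(256\gamma)\rfloor)$. We claim that on a window $J=(t_0,t_0+d]$,
\begin{equation}\label{eq:local}
\E\max_JM\le9\,\E H,\qquad H=\max\bigl(M_{t_0},\max_JU\bigr).
\end{equation}
This is clear if $d=1$. Otherwise put $z_t=\max(M_{t-1},U_t)^{1/2}$, and consider the martingale
\[
D_t=\sum_{t_0<s\le t}z_s\bigl(\sqrt{Q_s}-\E[\sqrt{Q_s}\mid\mathcal F_{s-1}]\bigr).
\]
The conditional mean of $\sqrt{Q_t}$ is at most one, so $\sqrt{M_t}\le z_t+D_t-D_{t-1}$. Iterate this back to the last time at which $z_s=\sqrt{U_s}$, or to the start of $J$. With $m=\max_J\sqrt M$, we obtain $m\le\sqrt H+2\max_J|D|$. Also $\max_Jz\le\sqrt H+m$. Doob's inequality and $\gamma d\le1/256$ give
\[
\|m\|_{L^2}\le\|\sqrt H\|_{L^2}+4\sqrt{4\gamma d}\,\|\max\nolimits_Jz\|_{L^2}\le\tfrac32\|\sqrt H\|_{L^2}+\tfrac12\|m\|_{L^2},
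\]
which is \eqref{eq:local}.

Now $M=\max_kM^{(k)}$, where $M^{(k)}$ solves the recursion with $U$ set to zero outside $J_k$. After $J_k$, the mean of $M^{(k)}$ shrinks by a factor of at most $1-\gamma/2$ at each step. Two applications of \eqref{eq:local} yield
\[
\E\max_{J_{k+l}}M^{(k)}\le81\,e^{-\gamma d(l-1)/2}\|U\|_\gamma,\qquad l\ge0 .
\]
Since $\gamma d\ge1/512$, the sum over $l$ is at most an absolute multiple of $\|U\|_\gamma$. Finally, $\lceil1/\gamma\rceil$ consecutive times meet a bounded number of windows.
\end{IEEEproof}

We apply the lemma with $\gamma=h_{ij}$, and with $\mathcal F_t$ generated by the whole of $Y$ and by $X_{1:t}$. For $s\in\{\frac14,\frac12,\frac34\}$, the multipliers
\begin{equation}\label{eq:mult}
Q_t=(f_j/f_i)^s(X_t)\ \text{ if }Y_t=i,\qquad Q_t=1-h_{ij}\ \text{ otherwise},
\end{equation}
satisfy \eqref{eq:Q}. Indeed, $\int f_j^sf_i^{1-s}d\lambda\le\sqrt{1-h_{ij}}$ by the Cauchy--Schwarz inequality. Also $|z^{s/2}-1|\le|z^{1/2}-1|$, so the second expectation in \eqref{eq:Q} is at most $2h_{ij}$.

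\subsubsection{A recursion for pairs of states}
Fix $\omega\ge1$. It will give a bonus to every switch. For $k\ne i$ put $a_{ki}=\omega\sqrt{w_{ki}}$ and $b_{ki}=\omega/\sqrt{w_{ki}}$, with $b_{ki}=0$ if $p_{ki}=0$. Put $a_{kk}=b_{kk}=1$. Let $M_t(k,k)=\I\{Y_t=k\}$, and let $M_1(i,j)=Z_1(i,j)=0$ for $i\ne j$. For $t\ge2$ define
\[
U_t^{kl,ij}=\I\{Y_t=i\}\,M_{t-1}(k,l)\,a_{lj}\,b_{ki},
\]
and, for $i\ne j$,
\[
Z_t(i,j)=\max_{k,l}U_t^{kl,ij},\qquad M_t(i,j)=Z_t(i,j)\sqrt{(f_j/f_i)(X_t)} .
\]
Both are zero unless $Y_t=i$. We put $U_1^{kl,ij}=0$.

To interpret $M_t(i,j)$, consider the paths that agree with $Y$ up to some time, then differ from it at every time up to $t$, and end in $j$. For each, take the square root of its adjusted likelihood ratio against $Y$. Multiply by $\omega$ for every switch of either path since they last agreed. On $\{Y_t=i\}$, the maximum of these values is $M_t(i,j)$.

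For $i\ne j$ write $\|\cdot\|_{ij}=\|\cdot\|_{h_{ij}}$ and
\[
T_{ij}=\lceil1/h_{ij}\rceil\le2/h_{ij},\qquad
\delta_{ij}=\omega\sqrt{\eps/h_{ij}},\qquad
e_{ij}=\sqrt{\pi_i\pi_j}\,\delta_{ij}.
\]
Put $\delta=\omega\sqrt{\eps/h}$ and, by convention, $\delta_{ii}=1$.

\begin{lemma}\label{lem:pair}
If $\delta\le\delta_0:=1/(12C_0K^2)$, then $\|M(i,j)\|_{ij}+\|Z(i,j)\|_{ij}\le Ce_{ij}$ for all $i\ne j$.
\end{lemma}

\begin{IEEEproof}
Stationarity gives $\pi_kp_{ki}\le\pi_i(1-p_{ii})\le\pi_i\eps$ for $k\ne i$. Hence
\begin{equation}\label{eq:flow}
\sqrt{\pi_l}\,a_{lj}\le\sqrt{\pi_j}\,\delta_{lj},\qquad
T_{uv}\sqrt{\pi_k}\,p_{ki}b_{ki}\le2\sqrt{\pi_i}\,\frac{\delta_{uv}^2}{\delta_{ki}}\quad(k\ne i,\ u\ne v).
\end{equation}
Since $\sqrt{h_{ij}}$ is a metric, any sequence $i_0,\ldots,i_m$ with distinct consecutive terms and $i_0\ne i_m$ has a step of length at least $\sqrt{h_{i_0i_m}}/m$. Therefore
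\begin{equation}\label{eq:tri}
\delta_{i_0i_1}\cdots\delta_{i_{m-1}i_m}\le m\,\delta^{m-1}\delta_{i_0i_m}.
\end{equation}
Set all variables to zero after a finite horizon, so that $B=\max_{i\ne j}\|M(i,j)\|_{ij}/e_{ij}$ is finite. Fix $i\ne j$. We bound $\|U^{kl,ij}\|_{ij}$ for each $(k,l)\ne(i,j)$.

\emph{Case $k=l=i$.} The chain visits $i$ during $T_{ij}$ given steps with probability at most $\pi_i(1+T_{ij}\eps)\le3\pi_i$. The norm is at most $3\pi_ia_{ij}\le3e_{ij}$.

\emph{Case $k=i$, $l\notin\{i,j\}$.} A window of length $T_{ij}$ is covered by at most $1+2\delta_{ij}^2/\delta_{il}^2$ windows of length $T_{il}$. By \eqref{eq:flow} and \eqref{eq:tri}, the norm is at most
\[
B\sqrt{\pi_i\pi_j}\Bigl(\delta_{il}\delta_{lj}+2\delta_{ij}\frac{\delta_{ij}\delta_{jl}}{\delta_{il}}\Bigr)\le6\delta Be_{ij}.
\]

\emph{Case $k\ne i$.} Bound the maximum over a window by the sum. The Markov property gives $\E U_t^{kl,ij}=p_{ki}b_{ki}a_{lj}\E M_{t-1}(k,l)$. Moreover $\E M_{t-1}(k,l)\le B'\sqrt{\pi_k\pi_l}\,\delta_{kl}$, where $B'=1$ if $k=l$ and $B'=B$ otherwise. By \eqref{eq:flow}, the norm is at most
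\[
2B'e_{ij}\,\delta_{kl}\delta_{lj}\delta_{ji}/\delta_{ki}.
\]
Apply \eqref{eq:tri} to $k,l,j,i$ with consecutive repetitions deleted. If $k=l$, at most two steps remain and the bound is at most $4e_{ij}$. If $k\ne l$, two or three steps remain and it is at most $6\delta Be_{ij}$.

Since $U_t^{ij,ij}\le M_{t-1}(i,j)$, Lemma \ref{lem:max} applies with $s=\frac12$ in \eqref{eq:mult} and with $U$ equal to the sum of the other terms. It gives $B\le C_0K^2(4+6\delta B)$. Hence $B\le8C_0K^2$, whatever the horizon. The bound on $Z$ follows from the same estimates.
\end{IEEEproof}

\subsubsection{Error intervals at the boundary}\label{sec:bdry}
In this part and the next, take $\omega=1$ and assume $\eps/h\le\delta_0^2$. Modify the recursion in three ways: put $M_t(k,k)=0$, start from $Z_1(i,j)=\I\{Y_1=i\}\sqrt{\pi_j/\pi_i}$, and multiply every $Q_t$ by $1+h/4$. Condition \eqref{eq:Q} still holds, because
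\[
(1-h_{ij})(1+h/4)\le1-h_{ij}/2,\qquad \sqrt{2h_{ij}}+h/8\le2\sqrt{h_{ij}}.
\]
The terms containing $B$ in the preceding proof are unchanged. So $\sup_t\E M_t(i,j)<\infty$ for the modified recursion.

Replacing $\tV^n$ by $Y$ on an error interval cannot increase the adjusted likelihood. If $[1,t]$ is an error interval, it follows that $\max_{i\ne j}M_t(i,j)\ge c'(1+h/4)^t$. Here $c'>0$ accounts for the edge $(t,t+1)$ and depends only on the model. By Markov's inequality, the error interval containing $1$ has expected length bounded in $n$.

The reversed chain has the same $\pi$ and $\eps$, and its adjusted weights satisfy $\pi_jw^*_{ji}=\pi_iw_{ij}$. The adjusted likelihood is thus invariant under time reversal, and the same bound holds at $n$. Boundary intervals therefore contribute nothing to the limits in the theorem.

\subsubsection{The error rate}
Let $Z^*_t(i,j)$ be the analogue of $Z_t(i,j)$ for the reversed model, run from $n$ down to $t$. Suppose that $t$ lies in an interior error interval and that $(Y_t,\tV^n_t)=(i,j)$. The adjusted likelihood ratio over the interval is at least one. Splitting it at $t$, and rewriting the part after $t$ in terms of $w^*$, gives
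\[
1\le Z_t(i,j)\,\sqrt{(f_j/f_i)(X_t)}\;Z^*_t(i,j)\,\sqrt{\pi_i/\pi_j}.
\]
The three random factors are independent given $Y_t=i$. By Lemma \ref{lem:pair}, the event has probability at most
\[
\pi_i\,(Ce_{ij}/\pi_i)^2\sqrt{\pi_i/\pi_j}=C^2\sqrt{\pi_i\pi_j}\,\eps/h_{ij}.
\]
This proves \eqref{eq:confusion}. It also proves (a), which is trivial when $\eps/h>\delta_0^2$.

\subsubsection{Counting intervals}\label{sec:pack}
Suppose that a time-invariant rule marks intervals $[s,t]$, $s\ge2$, on the basis of $Y_{s-1:t+1}$ and $X_{s:t}$, and does so only when $Y_{t+1}=i$. Suppose that, for every window of length $T$, some marked interval ends in the window with probability at most $\beta\pi_i$, where $\beta\le\frac12$. Then \emph{the expected number of marked error intervals per unit time is at most $2\beta/T$.}

To see this, select marked intervals ending in the window greedily. Each time take the one that ends first among those starting at least two steps after the previous end. Distinct error intervals are never adjacent, so at least as many intervals are selected as there are marked error intervals ending in the window. If a selected interval ends at $t$, then $t+1$ is a stopping time and $Y_{t+1}=i$. By the strong Markov property and stationarity, a further selection has conditional probability at most $\beta$. The expected number selected is at most $\beta/(1-\beta)\le2\beta$.

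\subsubsection{The transition counts}
Now take $\omega=\delta_0\sqrt{h/\eps}$, and let $\eps/h$ be small enough that $\omega\ge2$. For $k\ne l$ and every $i$,
\begin{equation}\label{eq:close}
\|U^{kl,ii}\|_{kl}\le C\pi_i\delta_{kl}^2 .
\end{equation}
If $k=i$, the left side is at most $Ca_{li}e_{il}$, and \eqref{eq:flow} applies. If $k\ne i$, summing over the window bounds it by $C\pi_i\delta_{kl}^2\cdot\delta_{kl}\delta_{li}/\delta_{ki}$, and \eqref{eq:tri} applies.

Fix $m\ge3$. Mark $[s,t]$ if $(Y_t,Y_{t+1})=(k,i)$ and there is a path $v$ with the following properties: it differs from $Y$ exactly on $[s,t]$, it has $v_t=l$, its adjusted likelihood ratio against $Y$ is at least one, and the two paths together switch $m$ times between $s-1$ and $t+1$. Then $U_{t+1}^{kl,ii}\ge\omega^m$. By \eqref{eq:close}, \S\ref{sec:pack} applies with $T=T_{kl}$ and $\beta=C(\eps/h_{kl})\omega^{2-m}$, provided $\eps/h$ is small enough. So error intervals with $m$ switches occur at rate at most $C\eps\omega^{2-m}$. Together they contribute at most
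\[
\sum_{m\ge3}Cm\eps\omega^{2-m}\le C\eps\sqrt{\eps/h}
\]
to the left side of \eqref{eq:trans}.

An interior error interval with exactly two switches is of one of three kinds.

\emph{One switch of each path.} The two switches are the same transition at different times, so the counts are unaffected.

\emph{Two switches of $\tV^n$.} Here $Y=i$ on $[s-1,t+1]$ and $\tV^n=j$ on $[s,t]$, for some $i\ne j$. Optimality gives $\prod_{u=s}^t(f_j/f_i)(X_u)\ge(h_{ij}/\eps)^2$. Mark the intervals on which $Y$ and $X$ have these two properties. Apply Lemma \ref{lem:max} with $U_t=\I\{Y_t=i\}$ and exponent $\frac34$ in \eqref{eq:mult}. Then \S\ref{sec:pack} applies with $T=T_{ij}$ and $\beta=3C_0(\eps/h_{ij})^{3/2}$. The rate is at most $C\eps\sqrt{\eps/h}$.

\emph{Two switches of $Y$.} Here $\tV^n=j$ throughout, while $Y$ leaves $j$ for a block of some length $k$ in state $i$. On this block $\prod(f_j/f_i)(X_u)\ge w_{ji}w_{ij}$. Markov's inequality with exponent $\frac14$ bounds the rate by
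\[
p_{ji}p_{ij}(w_{ji}w_{ij})^{-1/4}\sum_{k\ge1}(1-h_{ij}/2)^k\le2\eps\sqrt{\eps/h}.
\]
This proves \eqref{eq:trans}.

\subsubsection{Comparison with the Bayes error rate}
Let $y$ and $v$ be state strings on a common interval that agree at its two ends and differ at every time in between. Let $P(y,x)$ be the joint density of the string $y$ and the observations $x$ at the intermediate times. All other observations have the same conditional law under $y$ and $v$, and are independent of $x$. Hence, for any decoder and any intermediate time $t$, the probability that $Y$ follows $y$ or $v$ and that the decoder errs at $t$ is at least
\begin{equation}\label{eq:genie}
\int\min\bigl(P(y,x),P(v,x)\bigr)\,dx .
\end{equation}

Let $h_{ij}=h$ and $\rho=1-h$. Use the strings $y=(i,\ldots,i,j)$ and $v=(i,j,\ldots,j)$ of length $k+2$, in each of the $k$ positions in which they differ at $t$. The $2k$ resulting events are disjoint. The inequality $\int\min(f,g)\ge\frac12(\int\sqrt{fg})^2$ for probability densities gives
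\begin{equation}\label{eq:lower}
R^*\ge\tfrac12\,k\,\pi_ip_{ij}(1-\eps)^k\rho^{2k}.
\end{equation}
The same holds with $i$ and $j$ exchanged. Put $\rho_0=1/(4K^2)$.

Suppose that $\rho\ge\rho_0$, and take $k=\max(1,\lfloor1/(h+\eps)\rfloor)$. Then $k\ge1/(2(h+\eps))$, $k\eps\le1$ and $kh\le1$. Hence $(1-\eps)^k\ge\frac14$ and $\rho^{2k}\ge e^{-2/\rho_0}$, so $R^*\ge\eps/(C\kappa(h+\eps))$. Part (a) and $R(\tV)\le1$ give $R(\tV)\le C\eps/(h+\eps)$. This proves (b) in this case.

Suppose that $\rho<\rho_0$. With $k=1$, \eqref{eq:lower} gives $R^*\ge\eps\rho^2/(8\kappa)$, which implies the lower bound in (b). Every adjusted weight now lies between the corresponding transition probability and twice that probability. Consider any strings $y,v$ as above, with $k$ intermediate times. If $Y$ follows $y$ and $\tV^n$ follows $v$, then $P(y,x)\le2^{k+1}P(v,x)$.

For $k=1$, this has probability at most four times \eqref{eq:genie}, and so at most $4R^*$. For $k\ge2$, it has probability at most
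\[
2^{(k+1)/2}\int\sqrt{P(y,x)P(v,x)}\,dx\le2^{(k+1)/2}\eps\rho^k,
\]
because the two strings contain at least two switches between them. There are at most $K^{2k+2}$ pairs of strings. The same bound without the factor $\eps$ shows that boundary intervals have bounded expected length. Since $\kappa\ge1$,
\[
R(\tV)\le4K^4R^*+\eps\sum_{k\ge2}kK^{2k+2}2^{(k+1)/2}\rho^k\le4K^4R^*+C\eps\rho^2\le C\kappa R^* .
\]
This completes the proof of Theorem \ref{th:adj}.

\section{Conclusion}\label{sec:end}
For two states, the lengthening of blocks described in \cite{LK} occurs at every level of additive Gaussian noise, and for any fixed emissions with finite divergences once switches are rare enough. It can be large. In the weak-signal limit the blocks are too long by the factor $(1+\tau)^2$, and the Viterbi alignment can fail where nearly perfect recovery is possible. The cause is that it charges $\log(1/p_{ij})$ for a switch. Charging $\log(h_{ij}/p_{ij})$ instead restores the optimal order of error and, asymptotically, the transition frequencies, with the same algorithm and no tuning parameter.

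Two limitations remain. The constant in Theorem \ref{th:adj} has not been optimized, and the value given by the proof is large. Also, the comparison with the Bayes error rate involves $\kappa$, so it is informative only when two closest states exchange a fixed share of the switches. We do not know the right adjustment for sparse models in which nearly identical states are told apart mainly by their neighbors.

\end{document}
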